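# A Short Martingale Proof of Unique-Games Hardness for MAX k-CSP over Non-Boolean Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Guruswami and Raghavendra proved that, for prime $q$ and under the Unique Games Conjecture, it is NP-hard to approximate MAX $k$-CSP over a domain of size $q$ within a factor greater than $q^2k/q^k$. We give a short, self-contained proof of their theorem, with the same verifier and the same completeness and soundness. The proof reveals the coordinates of the queries one at a time and bounds the error at each step by the Cauchy–Schwarz inequality. It uses no Gowers norms, Fourier expansions, hypercontractivity or Gaussian comparison.

The argument needs only that the queries are uniform and pairwise independent. Under the same conjecture, it therefore also recovers the pairwise independence criterion of Austrin and Mossel, and gives hardness for every factor greater than $q^2\lceil k/q\rceil/q^k$ for all integers $q,k\ge 2$.

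## 1 Introduction

An instance of MAX $k$-CSP over a domain of size $q$ is a weighted list of constraints, each involving at most $k$ variables. An algorithm has approximation ratio $\alpha$ if it always satisfies at least $\alpha$ times the largest weight that can be satisfied. A random assignment has ratio $1/q^k$. Determining how much better one can do is essentially the same as determining the best soundness of a $k$-query PCP.

For $q=2$, Charikar, Makarychev and Makarychev [5] achieved ratio $\Omega(k/2^k)$. Samorodnitsky and Trevisan [18] showed that this is optimal up to a constant under the Unique Games Conjecture (UGC). Guruswami and Raghavendra [8] carried the hardness result over to every prime $q$. Their main theorem [8, Theorem 6.1] is a reduction from Unique Games with completeness $1-\gamma$ and soundness $q^{d+1}/q^k+\gamma$, where $q^{d-1}<k\le q^d$ and $\gamma>0$ is arbitrary. Under the UGC, it rules out ratios above $q^2k/q^k$ unless P = NP.

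This paper gives an elementary proof of that theorem. (We do not treat the approximation algorithm that also appears in [8].) The difficulty lies in showing that a bounded function $g$ with no influential coordinate behaves on the $k$ queries as though they were independent. We write $g-\mathbb E g$ as a sum of martingale differences $h_i$, one for each coordinate, and follow the product of the $k$ values as the differences are added. Terms with one or two factors $h_i$ have mean zero. Every other term is at most $\|h_i\|_2^3$, because

$$\mathbb E|ABC|\le \|AB\|_2\,\|C\|_2=\|A\|_2\,\|B\|_2\,\|C\|_2$$

whenever $A$ and $B$ are independent. The numbers $\|h_i\|_2^2$ sum to at most $1$ and each is at most an influence, so the total error is small.

The rest of the analysis is also short. Folding lets us work with one indicator function per long code, and we decode labels without influence thresholds or a selection of good vertices. The analysis of the reduction uses no result from the literature.

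### 1.1 Related Work

**Earlier proofs.** The proof in [8] expands the predicate in characters and bounds each term by a Gowers norm, through a double induction. It then invokes the theorem of [18] that a bounded, balanced function with a large Gowers norm has an influential coordinate. Theorem 3.2 below replaces both of these analytic steps.

Independently of [8], Austrin and Mossel [1] derived UGC hardness from any balanced pairwise independent distribution. The insight that pairwise independence is the relevant property is theirs, as is Corollary 4.2. Their proof invokes a correlation bound of Mossel [16], which rests on the invariance principle and hence on hypercontractivity and truncation to low degree. Theorem 3.2 is a bound of the same kind with a direct proof. Chan [4] later removed the need for the UGC when the predicate contains a balanced pairwise independent subgroup. That stronger result uses a direct sum of PCPs together with an invariance-style theorem.

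**Closest techniques.** The cancellation of low-order terms, one coordinate at a time, is Lindeberg's method. Mossel [16, Section 6.4] uses limited independence to average out single coordinates, as a supplement to his invariance argument. Wenner [19], Guruswami and Lee [7], and Bhangale, Harsha and Varma [3, Theorem 2.8] prove invariance principles for other tests by hybrid arguments between discrete distributions. Thus neither avoiding Gaussians nor bounding a hybrid step by Cauchy–Schwarz is new here.

Our simplification is to average out all unrevealed coordinates, where a hybrid argument would resample them. This treats all $k$ queries at once and needs no second distribution. It also makes the increments orthogonal, so our correlation bound has no total influence factor of the kind that appears in [3].

The reduction itself is that of [8], stated for general distributions as in [1]. Averaging long codes over neighbors and decoding them randomly are standard [9, 12]. The proof of Lemma 2.5 uses a $q$-ary form of a derivative formula of Ivanisvili, van Handel and Volberg [10].

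**Later developments.** Makarychev and Makarychev [14] achieved ratio $\Omega(kq/q^k)$ for $k=\Omega(\log q)$. They also present an argument of Håstad giving UGC hardness $O(kq/q^k)$ for all $k\ge q$, whose idea we follow in Section 6. For $q=2$, the hardness results of [1, 6] were recently matched up to a factor $1-o_k(1)$ [2, 15]. A recent preprint [17] announces a proof of the UGC. We do not rely on it, and we keep the conjecture as an explicit hypothesis.

### 1.2 Organization of the paper

Section 2 fixes notation and bounds the total influence of a noisy function. Section 3 recalls the test of [8] and states the correlation bound. Section 4 analyzes the reduction and deduces the theorem of [8]. The correlation bound is proved in Section 5. Section 6 handles domains of arbitrary size.

## 2 Preliminaries

Throughout, $q,k\ge2$ are fixed integers, $[q]=\mathbb Z/q\mathbb Z$ and $\langle R\rangle=\{1,\dots,R\}$. The all-ones vector is $\mathbf 1$. A permutation $\pi$ of $\langle R\rangle$ acts on $[q]^R$ by moving coordinate $i$ to position $\pi(i)$, so that $\pi(x)_{\pi(i)}=x_i$.

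### 2.1 Unique Games conjecture

**Definition 2.1.** A Unique Games instance $\Gamma$ consists of a bipartite graph $(V\cup W,E)$ in which all vertices of $V$ have the same degree, and a permutation $\pi_{vw}$ of $\langle R\rangle$ for each edge $(v,w)$. A labeling $A:V\cup W\to\langle R\rangle$ satisfies $(v,w)$ if $\pi_{vw}(A(v))=A(w)$. We write $\mathrm{val}(\Gamma)$ for the largest fraction of edges satisfied by a labeling.

**Conjecture 2.2 (UGC [11]).** For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish $\mathrm{val}(\Gamma)\ge1-\delta$ from $\mathrm{val}(\Gamma)\le\delta$.

The degree condition is the usual normalization [13]. It is implicit in [8], where fractions of vertices are converted into fractions of edges. The completeness hypothesis of [8] is that some labeling satisfies every edge at a $1-\delta$ fraction of $V$. This implies $\mathrm{val}(\Gamma)\ge1-\delta$, which is all we need.

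### 2.2 Pairwise independence and influence of variables

**Definition 2.3.** A distribution on $[q]^k$ is *pairwise uniform* if every two distinct coordinates are uniformly distributed on $[q]^2$.

This property, also called balanced pairwise independence, is preserved by adding a fixed vector.

For $f:[q]^R\to\mathbb R$, the mean $\mathbb Ef$ and the norm $\|f\|=(\mathbb Ef^2)^{1/2}$ refer to the uniform measure. Let $E_if$ be the function obtained by averaging $f$ over coordinate $i$. The operators $E_i$ commute and do not increase the norm.

**Definition 2.4.** The *influence* of coordinate $i$ on $f$ is $\mathrm{Inf}_i(f)=\|f-E_if\|^2$.

As the squared norm of a linear image of $f$, the influence is convex in $f$.

### 2.3 Noise operator

Fix $0<\varepsilon<1$. A *noise vector* $\eta\in[q]^R$ has coordinates $\eta_i=B_iU_i$, where $B_i\in\{0,1\}$ equals $1$ with probability $\varepsilon$, $U_i$ is uniform in $[q]$, and all these variables are independent. Put $Tf(x)=\mathbb E_\eta f(x+\eta)$.

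**Lemma 2.5.** *If $f:[q]^R\to[0,1]$, then $\sum_i\mathrm{Inf}_i(Tf)\le1/\varepsilon$.*

*Proof.* Fix $x$. Conditioning on $B_i=1$ makes coordinate $i$ of $x+\eta$ uniform and does not affect the others. Hence $E_iTf(x)=\mathbb E_\eta[f(x+\eta)B_i/\varepsilon]$, and

$$(Tf-E_iTf)(x)=\mathbb E_\eta\big[f(x+\eta)\,(1-B_i/\varepsilon)\big].$$

The variables $1-B_i/\varepsilon$ are independent with mean zero, so they are orthogonal. Each has second moment $(1-\varepsilon)/\varepsilon$. Bessel's inequality gives $\sum_i(Tf-E_iTf)(x)^2\le1/\varepsilon$. Now average over $x$. ∎

## 3 Linearity Tests and Pairwise Independence

For the test of [8], let $q$ be prime and let $q^{d-1}<k\le q^d$. Index the $k$ queries by the set $K$ of the $k$ lexicographically first vectors of $[q]^d$. Since $k>q^{d-1}$, this set contains $0$ and the unit vectors $e_1,\dots,e_d$.

> **Affine Subspace Test [8]**, for $F:[q]^R\to[q]$
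>
> - Choose independent uniform $x,y_1,\dots,y_d\in[q]^R$, and put $X^a=x+\sum_ja_jy_j$ for $a\in K$.
> - Read $z_a=F(X^a)$ for $a\in K$.
> - Accept if $z_a=\big(1-\sum_ja_j\big)z_0+\sum_ja_jz_{e_j}$ for all $a\in K$.

The accepted answers form the set

$$P_{\rm aff}=\big\{(s+a\cdot t)_{a\in K}\;:\;s\in[q],\ t\in[q]^d\big\}.$$

The entries at $0,e_1,\dots,e_d$ determine $(s,t)$, so $|P_{\rm aff}|=q^{d+1}$. If the queries $X^a$ are written as the rows of a matrix, its columns are independent uniform elements of $P_{\rm aff}$.

**Fact 3.1.** *The uniform distribution on $P_{\rm aff}$ is pairwise uniform.*

*Proof.* For $a\ne b$, the difference $(a-b)\cdot t$ of the two entries is uniform because $q$ is prime. Given $t$, the entry $s+a\cdot t$ is still uniform. ∎

This is the only algebraic property of the test that we use. It enters through the following bound, which holds for all $q,k\ge2$ and is proved in Section 5.

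**Theorem 3.2.** *Let $X^1,\dots,X^k$ be the rows of a random $k\times R$ matrix over $[q]$ whose columns are independent, each with a pairwise uniform distribution. Then every $g:[q]^R\to[0,1]$ satisfies*

$$\Big|\,\mathbb E\prod_{a=1}^kg(X^a)-(\mathbb Eg)^k\Big|\le2^k\max_i\sqrt{\mathrm{Inf}_i(g)}.$$

## 4 Hardness reduction from Unique Games

Fix a set $P\subseteq[q]^k$, a pairwise uniform distribution $\mu$ on $[q]^k$, and a noise rate $0<\varepsilon<1$.

Given $\Gamma$, create a variable for each $w\in W$ and each $x\in[q]^R$ with $x_1=0$. An assignment to these variables extends uniquely to functions $F_w:[q]^R\to[q]$ that are *folded*:

$$F_w(x+c\mathbf 1)=F_w(x)+c\qquad\text{for all }c\in[q].$$

Each value $F_w(x)$ is one variable plus a known constant. The constraints are the checks of the following verifier, weighted by their probabilities.

> **Verifier** $(P,\mu,\varepsilon)$
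>
> - Choose a uniform $v\in V$ and independent uniform neighbors $w_1,\dots,w_k$ of $v$.
> - Choose a $k\times R$ matrix with independent columns drawn from $\mu$, and call its rows $X^1,\dots,X^k$. Choose independent noise vectors $\eta^1,\dots,\eta^k$.
> - Read $z_a=F_{w_a}\big(\pi_{vw_a}(X^a+\eta^a)\big)$ for each $a$, and accept if $(z_1,\dots,z_k)\in P$.

When $P=P_{\rm aff}$ and $\mu$ is uniform on it, this is the verifier of [8].

**Theorem 4.1.** *For $P$, $\mu$ and $\varepsilon$ as above and every $\delta>0$:*

- **Completeness:** *If $\mathrm{val}(\Gamma)\ge1-\delta$, some assignment is accepted with probability at least $\mu(P)-k(\delta+\varepsilon)$.*
- **Soundness:** *If $\mathrm{val}(\Gamma)\le\delta$, every assignment is accepted with probability at most $|P|\big(q^{-k}+2^k\sqrt{\delta/\varepsilon}\big)$.*

*Proof.* **Completeness.** Let $A$ be an optimal labeling, and take the folded functions $F_w(x)=x_{A(w)}$. Each $(v,w_a)$ is a uniform edge. So, except with probability at most $k(\delta+\varepsilon)$, all $k$ edges are satisfied and all $k$ noise vectors vanish at coordinate $A(v)$. In that case $z$ equals column $A(v)$ of the matrix. This column lies in $P$ with probability $\mu(P)$, and a union bound gives the claim.

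**Soundness.** Fix an assignment, and let $f_w$ be the indicator of $\{x:F_w(x)=0\}$. For $w\in W$ and $v\in V$ define

$$g_w=Tf_w,\qquad g_v(x)=\mathbb E_{w\sim v}\,g_w(\pi_{vw}(x)),\qquad\tau_v=\max_i\mathrm{Inf}_i(g_v),$$

where $w\sim v$ is a uniform neighbor of $v$. Folding gives $\mathbb Ef_w=1/q$. Hence $g_v$ takes values in $[0,1]$ and has mean $1/q$.

We first bound the acceptance probability in terms of the $\tau_v$. By folding, $F_w(x)=c$ exactly when $f_w(x-c\mathbf 1)=1$. Permuting coordinates is a linear map that fixes $\mathbf 1$ and preserves the noise distribution. Therefore, given $v$ and the matrix, the answer $z_a$ equals $c$ with probability $g_v(X^a-c\mathbf 1)$. Under this conditioning the $k$ answers are independent, so

$$\Pr[\text{accept}]=\mathbb E_v\sum_{c\in P}\mathbb E_X\prod_{a=1}^kg_v(X^a-c_a\mathbf 1)\le|P|\Big(q^{-k}+2^k\,\mathbb E_v\sqrt{\tau_v}\Big).\tag{1}$$

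The inequality is Theorem 3.2, applied to the matrix obtained by subtracting $c$ from every column.

Next we bound the $\tau_v$ by constructing a labeling. Give each $v\in V$ a label $A(v)$ of largest influence on $g_v$. Give each $w\in W$ a random label, choosing $j$ with probability at least $\varepsilon\,\mathrm{Inf}_j(g_w)$. This is possible because these numbers sum to at most $1$, by Lemma 2.5. The expected fraction of satisfied edges is at most $\delta$, so

$$\delta\ \ge\ \varepsilon\,\mathbb E_v\mathbb E_{w\sim v}\,\mathrm{Inf}_{\pi_{vw}(A(v))}(g_w)\ \ge\ \varepsilon\,\mathbb E_v\,\mathrm{Inf}_{A(v)}(g_v)\ =\ \varepsilon\,\mathbb E_v\tau_v.$$

The second inequality uses $\mathrm{Inf}_{\pi(i)}(g)=\mathrm{Inf}_i(g\circ\pi)$ and convexity. Thus $\mathbb E_v\sqrt{\tau_v}\le\sqrt{\delta/\varepsilon}$, and substituting in (1) finishes the proof. ∎

**Corollary 4.2 (Austrin and Mossel [1]).** *Assume the UGC. Let $\mu$ be pairwise uniform with rational probabilities, and let $\mu(P)>0$. Then MAX $k$-CSP over $[q]$ is NP-hard to approximate within any constant factor greater than $|P|/(q^k\mu(P))$. This holds even if every constraint is $P$ applied to variables shifted by constants.*

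*Proof.* Take $\varepsilon$ rational and $\delta=\varepsilon^3$. As $\varepsilon\to0$, the two bounds of Theorem 4.1 tend to $\mu(P)$ and $|P|/q^k$. For fixed $\varepsilon$, the number of labels $R$ is a constant, so the reduction runs in polynomial time. ∎

The weights have a polynomially bounded common denominator, so they can be replaced by repeated constraints. Specializing Theorem 4.1 to the Affine Subspace Test gives the theorem we set out to prove.

**Corollary 4.3 (Guruswami and Raghavendra [8, Theorem 6.1 and Corollary 6.2]).** *Let $q$ be prime, let $q^{d-1}<k\le q^d$, and let $0<\gamma<1$. Put*

$$\varepsilon=\frac{\gamma}{2k},\qquad\delta=\frac{\varepsilon\gamma^2}{4^kq^{2d+2}}.$$

*If $\mathrm{val}(\Gamma)\ge1-\delta$, the verifier of [8] accepts some assignment with probability at least $1-\gamma$. If $\mathrm{val}(\Gamma)\le\delta$, it accepts every assignment with probability at most $q^{d+1}/q^k+\gamma$. Consequently, under the UGC, it is NP-hard to approximate MAX $k$-CSP over $[q]$ within a factor greater than $q^2k/q^k$.*

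*Proof.* By Fact 3.1, Theorem 4.1 applies with $\mu(P)=1$ and $|P|=q^{d+1}$. The parameters satisfy $k(\delta+\varepsilon)\le\gamma$ and $q^{d+1}2^k\sqrt{\delta/\varepsilon}=\gamma$. The last assertion follows from Corollary 4.2, since $q^{d+1}<q^2k$. ∎

## 5 Martingales and Pairwise Independent Queries

*Proof of Theorem 3.2.* For $0\le i\le R$, let $m_i=E_{i+1}\cdots E_R\,g$. This function depends only on the first $i$ coordinates, and $m_0=\mathbb Eg$ and $m_R=g$. For $i\ge1$ put

$$h_i=m_i-m_{i-1}=E_{i+1}\cdots E_R\,(g-E_ig).$$

Then $|m_i|\le1$, $|h_i|\le1$ and $E_ih_i=0$. In particular $h_i$ is orthogonal to $m_{i-1}$, so $\|h_i\|^2=\|m_i\|^2-\|m_{i-1}\|^2$. Summing this identity, and using that averaging does not increase the norm, we get

$$\sum_i\|h_i\|^2\le1,\qquad\|h_i\|^2\le\mathrm{Inf}_i(g).\tag{2}$$

Substituting $m_i=m_{i-1}+h_i$ and expanding gives

$$\prod_am_i(X^a)-\prod_am_{i-1}(X^a)=\sum_{\emptyset\ne S\subseteq\langle k\rangle}\ \prod_{a\in S}h_i(X^a)\prod_{a\notin S}m_{i-1}(X^a).\tag{3}$$

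We bound the expectation of each term on the right.

*Terms with $|S|\le2$.* Condition on the first $i-1$ columns. The factors $m_{i-1}(X^a)$ become constants, and each $h_i(X^a)$ becomes a mean-zero function of the single entry $X^a_i$. Column $i$ is still pairwise uniform, so a product of one or two such functions has mean zero.

*Terms with $|S|\ge3$.* Keep three distinct indices $a,b,c\in S$, and bound all other factors by $1$ in absolute value. Every row is uniform on $[q]^R$, and the rows $X^a$ and $X^b$ are independent. By Cauchy–Schwarz,

$$\mathbb E\big|h_i(X^a)h_i(X^b)h_i(X^c)\big|\le\Big(\mathbb E\big[h_i(X^a)^2h_i(X^b)^2\big]\Big)^{1/2}\Big(\mathbb E\big[h_i(X^c)^2\big]\Big)^{1/2}=\|h_i\|^3.$$

So the expectation of (3) is at most $2^k\|h_i\|^3$ in absolute value. When we sum over $i$, the left side telescopes, and (2) gives

$$\Big|\,\mathbb E\prod_ag(X^a)-(\mathbb Eg)^k\Big|\le2^k\sum_i\|h_i\|^3\le2^k\max_i\|h_i\|\le2^k\max_i\sqrt{\mathrm{Inf}_i(g)}.\qquad∎$$

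## 6 Extending the Hardness Result to Every Domain Size

For composite $q$, Corollary 6.3 of [8] obtains the factor $(1+o(1))q^2k/q^k$ through a further reduction, due to Makarychev and Makarychev. Corollary 4.2 makes that reduction unnecessary. It is enough to find a pairwise uniform distribution that puts a large mass on a few strings. This idea is Håstad's (see [14], and [6] for the boolean case), and we include the short calculation.

**Corollary 6.1.** *Assume the UGC. For all integers $q,k\ge2$, it is NP-hard to approximate MAX $k$-CSP over $[q]$ within any constant factor greater than $q^2\lceil k/q\rceil/q^k$. In particular, the factor $q^2k/q^k$ is NP-hard to achieve.*

*Proof.* Let $n=q\lceil k/q\rceil$, and let $P$ be the set of the $q$ constant strings in $[q]^k$. Define $\mu$ as follows. With probability $1/n$, output a uniform element of $P$. Otherwise, draw $k$ symbols without replacement from an urn that holds $n/q$ copies of each symbol.

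Any two coordinates differ with probability

$$\Big(1-\frac1n\Big)\frac{n-n/q}{n-1}=1-\frac1q.$$

Their joint distribution is invariant under permutations of the symbols, so it is uniform on $[q]^2$. Thus $\mu$ is pairwise uniform. Since $|P|/\mu(P)\le qn=q^2\lceil k/q\rceil<q^2k$, Corollary 4.2 gives both claims. ∎
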